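# On the Edge Lengths of the Greedy Triangulation for Convex Polygons: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levcopoulos and Lingas showed that the greedy triangulation of a convex polygon is within an unspecified constant factor of the minimum weight. We prove that for every convex polygon and every $k$, the $k$th shortest diagonal of the greedy triangulation is at most twice as long as the $k$th shortest diagonal of any triangulation. No smaller factor is valid for all convex polygons and all $k$. It follows that the greedy triangulation of a convex polygon is a 2-approximation simultaneously for the total length, the maximum length, and every monotone symmetric norm of the lengths. For the total length alone we do not determine the worst-case ratio; it lies between $5/4$ and $2$.

**Key Words.** Greedy triangulation, Convex polygon, Minimum weight triangulation, Approximation factor.

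## 1. Introduction and Preliminaries

Let $P$ be a convex polygon with $n\ge4$ vertices, no three of them collinear. A *triangulation* $T$ of $P$ is a set of $n-3$ noncrossing diagonals. We write $|T|$ for their total length, $\mathrm{len}_k(T)$ for the $k$th smallest of their lengths, and $\mathrm M(P)$ for the minimum of $|T|$. The *greedy triangulation* $\mathrm{GT}(P)$ is built by repeatedly inserting a shortest new diagonal that crosses none of the earlier ones. Ties may be broken arbitrarily. Its members are called *greedy edges*.

For general planar point sets, minimum weight triangulation is NP-hard [11], and the worst-case ratio of the greedy heuristic is $\Theta(\sqrt n)$ [4], [5]. For convex polygons the heuristic runs in linear time [8] but need not be optimal [10]. Levcopoulos and Lingas [7] proved that

$$|\mathrm{GT}(P)|=O(\mathrm M(P))$$

for every convex polygon. They gave an explicit constant only for *$q$-bent* polygons, where $q<60^\circ$. These lie in the disk having their longest edge as a diameter, and their two angles at that edge sum to at most $2q$. The constant is $1/(\cos q-1/2)$, which always exceeds 2. Later they showed that the longest greedy edge is within a factor 10 of the best possible, also for general point sets [9]. We know of no earlier small constant for the total length on all convex polygons. The recent bound of Bose et al. [2] for this class concerns a different quantity, the spanning ratio.

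Other algorithms have explicit guarantees. For a convex polygon, $\mathrm M(P)$ can be computed in cubic time [3] and approximated within $1+\varepsilon$ in linear time [6]. These results address the total length only. For general point sets, Raghvendra and Wessels [12] approximate all $\ell_p$ norms of the edge lengths at once, within a factor 21 (14 in expectation). Azizeddin, Mahmoudkhan, and Mohammadkhani [1] obtain 4.575 for the total length and 8.62 for all $\ell_p$ norms at once.

Our main result is that for every convex polygon $P$, every triangulation $T$ of $P$, and every $k$,

$$\mathrm{len}_k(\mathrm{GT}(P))\le 2\,\mathrm{len}_k(T).$$

The constant 2 in this inequality is optimal. Summing over $k$ gives

$$|\mathrm{GT}(P)|\le 2\,\mathrm M(P).$$

Thus all convex polygons satisfy a better bound than the one given in [7] for $q$-bent polygons.

We use three ideas from earlier work. Comparing two triangulations rank by rank, by bounding the sizes of their untriangulated faces, is the method of [12], refined in [1]. Rounding the ends of a diagonal to nearby vertices of a face is related to the transposals of [5] and [13]. Examining the greedy edges that cross a given diagonal goes back to Lemma 2.2 of [7]. The proofs below do not depend on results from these papers.

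We write $uv$ for a segment and $[u,v]$ for the clockwise arc of the boundary of $P$ from $u$ to $v$. By convexity, a half-plane meets the boundary in a connected set. The *turning* of an arc or of a convex polygonal chain is the sum of the exterior angles at its inner vertices. A chain whose vertices are taken in order from an arc has turning at most that of the arc. Two elementary facts will be used repeatedly.

**Fact 1.1** (Stewart's identity). If $o=(1-\mu)p+\mu q$, then for every point $w$,
$$|wo|^2=(1-\mu)|wp|^2+\mu|wq|^2-\mu(1-\mu)|pq|^2 .$$
Hence, if $|wp|,|wq|\ge\rho$ and $|pq|\le\lambda$, the squared distance from $w$ to $pq$ is at least $\rho^2-\lambda^2/4$. The distance between two disjoint segments is attained at an endpoint of one of them. So the same bound holds for two disjoint segments of length at most $\lambda$ if each endpoint of one is at least $\rho$ from each endpoint of the other.

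**Fact 1.2.** If both diagonals of a convex quadrilateral are longer than its side $pq$, then its angles $\alpha,\beta$ at $p,q$ satisfy $\alpha+\beta>2\pi/3$. Equivalently, the chain formed by the other three sides has turning greater than $2\pi/3$.

Indeed, comparing angles in the two triangles with base $pq$ gives $\alpha>\pi-\alpha-\beta$ and $\beta>\pi-\alpha-\beta$.

In Section 2 we study how a short diagonal can meet one face left by the greedy heuristic, and in Section 3 how it can meet two such faces. Section 4 contains the counting argument and the main theorem. Section 5 gives the lower bounds.

## 2. A Short Diagonal Cannot Join Distant Corners of a Large Cell

Fix one run of the greedy heuristic on $P$. A diagonal is *short* if its length is at most 1.

**Definition 2.1.** A *cell* is one of the polygons into which $P$ is divided at some moment of the run. The cell split by a greedy edge $e$ is denoted by $F(e)$. A vertex $x$ of $P$ is *behind* a side of a cell if it lies in the interior of the arc which that side cuts off from the cell. The *$x$-gate* of $e$ is the side of $F(e)$ behind which $x$ lies, or the point $x$ if $x$ is a vertex of $F(e)$.

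A side with a vertex behind it is a greedy edge. Greedy edges are inserted in order of nondecreasing length, so:

(G) *Every diagonal of $F(e)$ has length at least $|e|$, and every gate of $e$ has length at most $|e|$.*

A segment from $x$ that meets $F(e)$ also meets the $x$-gate of $e$. This gives our first restriction on greedy edges.

**Lemma 2.1.** *Let $xy$ be a short diagonal and $e$ a greedy edge. Suppose that each of the arcs $[x,y]$ and $[y,x]$ contains a vertex of $F(e)$ lying in neither the $x$-gate nor the $y$-gate of $e$. Then $|e|\le2/\sqrt3$.*

**Proof.** Any segment joining an endpoint of one gate to an endpoint of the other is a diagonal of $F(e)$. By (G) and Fact 1.1, the gates are at least $\frac{\sqrt3}2|e|$ apart. The diagonal $xy$ meets both. □

The next lemma lets us move a vertex onto the side behind which it lies.

**Lemma 2.2.** *Let $x$ be behind a side $uv$ of a cell, with $|xu|\le|xv|$. Let $z$ be a point of $P$ that is not strictly on the same side of the line $uv$ as $x$. Then the half of $uv$ incident to $u$ contains a point $x_0$ with $|x_0z|\le|xz|$.*

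**Proof.** The segment $xz$ meets $uv$. If it meets that half, take the intersection point. Otherwise both the line $uv$ and the perpendicular bisector of $uv$ weakly separate $x$ from $z$, and the midpoint of $uv$ will do. □

By looking one step further back in the run, we can bound a greedy edge under a weaker hypothesis than that of Lemma 2.1.

**Lemma 2.3.** *Let a short diagonal $xy$ cross a greedy edge $ab$, with $|xa|\le|xb|$. Suppose that the $x$-gate of $ab$ does not contain $a$, and the $y$-gate contains neither $a$ nor $b$. Then $|ab|<8/5$.*

**Proof.** Put $\ell=|ab|$. By Lemma 2.1 we may assume that the $x$-gate contains $b$. It is then a greedy edge $pb$, with $p$ strictly between $a$ and $x$. The perpendicular bisector of $ab$ meets the arc between $a$ and $b$ containing $x$ exactly once. Hence every vertex strictly between $a$ and $x$ is strictly closer to $a$ than to $b$.

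Suppose that the $x$-gate of $pb$ contains $b$. Its other endpoint $p'$ is strictly between $p$ and $x$, and $p'a$ is a diagonal of $F(pb)$. By (G), $|p'a|\ge|pb|\ge|p'b|$, a contradiction. So $a$ and $b$ lie in neither gate of $pb$, and Lemma 2.1 gives $|pb|\le2/\sqrt3$.

Draw $ab$ horizontally, with $a$ on the left and $x$ above. Let $X$ be the point where $pb$ meets the bisector. Then $|pX|\le2/\sqrt3-\ell/2$. We claim that some point of $pX$ is within distance 1 of $y$. This is clear if $xy$ crosses $pX$. Otherwise $xy$ crosses $pb$ to the right of the bisector, so $y$ is below and to the right of $X$. Since $x$ is above the line $pb$ and not to the right of the bisector, it is weakly above and to the left of $X$. Thus $|Xy|\le|xy|$, as claimed.

By (G), the vertex $p$ is at least $\ell$ from the endpoints of the $y$-gate of $ab$. The segment $py$ meets this gate, so Fact 1.1 gives
$$\tfrac{\sqrt3}2\,\ell\le|py|\le1+\tfrac2{\sqrt3}-\tfrac\ell2 .$$
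Therefore $\ell\le1+1/\sqrt3<8/5$. □

Now stop the run when all greedy edges of length at most 2 have been inserted.

**Definition 2.2.** A cell present at this moment is *large* if it has at least four vertices. For each side $uv$ of a large cell $f$, its *mark* is the point where the perpendicular bisector of $uv$ meets the arc cut off by $uv$. (For an edge of $P$, this arc is the edge itself.) A mark that falls on a vertex of $P$ is moved slightly along the boundary.

The marks of $f$ divide the boundary into *zones* $Z_f(u)$, one containing each vertex $u$ of $f$. A vertex $x\ne u$ in $Z_f(u)$ is behind a side $uu_1$ and satisfies $|xu|\le|xu_1|$. Its *anchor* in $f$ is the half of $uu_1$ incident to $u$. The anchor of $u$ is the point $u$.

Every diagonal of a large cell is longer than 2, and every greedy side of it has length at most 2. In particular, anchors have length at most 1. The following is the main lemma of this section.

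**Lemma 2.4.** *Let $f$ be a large cell and $xy$ a short diagonal, with $x\in Z_f(u)$, $y\in Z_f(w)$, and $u\ne w$. Then $|uw|\le2$. In particular, $uw$ is a side of $f$.*

**Proof.** Suppose that $D=|uw|>2$. Then no vertex is behind $uw$, so $x$ and $y$ are not behind the same side of $f$. Two applications of Lemma 2.2 show that their anchors are within distance 1. This is impossible if $x=u$ or $y=w$. So $x$ and $y$ are behind sides $uu_1$ and $ww_1$, respectively.

*Case 1. The vertices $u_1,w_1$ lie on the same side of the line $uw$.* Project orthogonally onto this line, with $u$ at $0$ and $w$ at $D$. If $u_1=w_1$, this vertex projects into $[0,D]$, and the projections of the anchors are $D/2$ apart. Otherwise $u_1w$ and $w_1u$ are diagonals of $f$. Then $u_1$ projects below $D/2$ and $w_1$ above $D/2$, so the anchors are again at least $D/2>1$ apart.

*Case 2. They lie on opposite sides.* Rename $u,u_1,w,w_1$ as $a,b,c,d$. Both $ac$ and $bd$ are diagonals of $f$. The anchors are $aM$ and $cN$, where $M,N$ are the midpoints of $ab,cd$. By symmetry, assume that $ab$ was inserted after $cd$, and put $\ell=|ab|\ge|cd|$.

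*Subcase A. $\ell\le8/5$.* We have $|aN|,|Mc|>6/5$. The parallelogram law gives
$$8<|ac|^2+|bd|^2\le2|MN|^2+2(8/5)^2,$$
so $|MN|>6/5$ as well. By Fact 1.1, the squared distance between the anchors exceeds $(6/5)^2-(2/5)^2>1$, a contradiction.

*Subcase B. $\ell>8/5$.* The $y$-gate of $ab$ is $cd$. By Lemma 2.3, the $x$-gate contains $a$. It is a segment $aq$ with $q$ behind $ab$, and (G) gives $|aq|\le\ell$ and $|qc|,|qd|\ge\ell$.

The $x$-gate of $cd$ has its endpoints in the arc cut off by $aq$, so it contains none of $b,c,d$. If the $y$-gate of $cd$ does not contain $c$, Lemma 2.3 applies to $cd$. If it contains $c$, it does not contain $d$, and Lemma 2.1 applies with the vertices $b,d$. In both cases $|cd|<8/5$.

By Lemma 2.2, some point of $cN$ is within distance 1 of $x$. Hence $aq$ and $cN$ are within distance 1. We check the four endpoints of these disjoint segments, using Fact 1.1.

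- The distance from $a$ to $cN$ exceeds $6/5$.
- The squared distance from $q$ to $cd$ is at least $\ell^2-16/25>1$.
- The distance from $c$ to $aq$ is at least $\frac{\sqrt3}2\ell>1$.
- For $o=(1-\mu)a+\mu q$ with $0\le\mu\le1$,
$$|No|^2\ge\tfrac{36}{25}(1-\mu)+\mu\left(\ell^2-\tfrac{16}{25}\right)-\mu(1-\mu)\ell^2\ge\tfrac1{25}(36-52\mu+64\mu^2)>1 .$$

This is a contradiction. □

## 3. Two Large Cells Bridged on Both Sides Share a Side

Let $f$ and $g$ be distinct large cells. Let $ab$ be the side of $f$ that separates it from $g$, and let $dc$ be the side of $g$ that separates it from $f$. Both have length at most 2. We name vertices so that

- $a'',a',a,b,b'$ are consecutive clockwise vertices of $f$, where $a''=b'$ is allowed;
- $d',d,c,c',c''$ are consecutive clockwise vertices of $g$, where $c''=d'$ is allowed.

The clockwise order on $P$ is $a',a,c,c',d',d,b,b'$, possibly with $a=c$ or $d=b$.

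**Definition 3.1.** A *bridge from $f$ to $g$* is a short diagonal $xy$ with $x\in Z_f(a')$ and $y\in Z_g(c')$.

Accordingly, a bridge from $g$ to $f$ joins $Z_g(d')$ to $Z_f(b')$. We first show that one bridge forces the cells to touch.

**Lemma 3.1.** *If there is a bridge from $f$ to $g$, then $a=c$. Moreover, $|a'a|,|cc'|\le2$, the angles $a'ab$ and $dcc'$ exceed $\pi/3$, and $|a'c'|<4/\sqrt3$.*

**Proof.** Let $xy$ be the bridge. Since $y$ is behind $ab$, Lemma 2.4 gives $y\in Z_f(a)$ and $|a'a|\le2$. So $a'b$ is the strictly longest side of the triangle $a'ab$. Hence $\angle a'ab>\pi/3$, and $\angle aa'b$ is acute. The symmetric statements hold for $g$. By Lemma 2.2, there are points $x_0$ on the anchor of $x$ in $f$ and $y_0$ on the anchor of $y$ in $g$ with $|x_0y_0|\le1$.

Choose coordinates with $a'=(0,0)$, $c'=(A,0)$, and $a,c$ above the axis. Any line $\Lambda$ through a point of $ac$ and a point of $bd$ weakly separates $f$ from $g$. Now $x_0$ is the midpoint of $a'$ and a point of $f$, and $y_0$ is the midpoint of $c'$ and a point of $g$. So the distances from $a'$ and $c'$ to $\Lambda$ sum to at most 2. That is, $A\sin\gamma\le2$, where $\gamma$ is the angle between the leftward direction and the downward direction of $\Lambda$. For the line $ab$ we have $\gamma>\pi/3$, and for the line $cd$ we have $\gamma<2\pi/3$. By continuity, some $\Lambda$ has $\pi/3<\gamma<2\pi/3$. Thus $A<4/\sqrt3$.

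Next we show that $b$ and $d$ are far below the axis. The angles $c'a'b$ and $a'c'd$ are acute. So the rays $a'b$ and $c'd$ meet at a point $o=(\xi_o,-\eta_o)$ with $0<\xi_o<A$. By convexity, $b\in a'o$ and $d\in c'o$, whence $|a'o|,|c'o|>2$. For $t=\min(\xi_o,A-\xi_o)<2/\sqrt3$ we get
$$\eta_o>\sqrt{4-t^2}\ge2-\tfrac{\sqrt3}2t>\tfrac{\sqrt3}2(A-t).$$
Both acute angles therefore have tangent greater than $\sqrt3/2$. Since $|a'b|,|c'd|>2$, the vertices $b$ and $d$ lie more than $2\sqrt{3/7}>1.3$ below the axis. So does the whole arc $[d,b]$. It follows that $a$ and $c$ lie less than $0.7$ above the axis.

Let $e$ be the first greedy edge separating $f$ from $g$, so that $F(e)$ contains both cells. The edge $e$ joins $[a,c]$ to $[d,b]$. Hence $|e|>1.3>2/\sqrt3$.

Suppose that $a\ne c$. The $x$-gate of $e$ has its endpoints in $[a'',a]$, and the $y$-gate has its endpoints in $[c,c'']$. Neither contains $b$. If $x$ were not behind $a'a$, neither would contain $a$, contrary to Lemma 2.1. So $x$ is behind $a'a$, and likewise $y$ is behind $cc'$.

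Let $\xi$ denote the abscissa. The anchors are now halves of $a'a$ and $cc'$, so $\xi(x_0)\le\xi(a)/2$ and $\xi(y_0)\ge(\xi(c)+A)/2$. Thus
$$\xi(c)+(A-\xi(a))\le2 .$$
The two summands are the horizontal extents of $a'c$ and $ac'$. One of these segments therefore has length less than $\sqrt{1+0.7^2}<1.3$. Both are diagonals of $F(e)$, which contradicts (G). □

With bridges in both directions, we can also locate their endpoints.

**Lemma 3.2.** *Suppose that there are bridges from $f$ to $g$ and from $g$ to $f$. Then $a=c$ and $b=d$. For every bridge $xy$ from $f$ to $g$, the vertex $x$ is behind $a'a$, the vertex $y$ is behind $ac'$, and*
$$|ab|>1+\max(|ax|,|ay|).$$
*In particular, $|ax|,|ay|<1$. The symmetric statements hold at $b$.*

**Proof.** Lemma 3.1 gives $a=c$ and $b=d$. Thus $F(ab)$ contains $f$ and $g$. Put $L=|ab|$. The segment $ab$ crosses $a'c'$, and $|ba'|,|bc'|>2$. By Fact 1.1, $L^2>4-\frac43>2$.

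If $x$ is not behind $a'a$ and $y$ is not behind $ac'$, Lemma 2.1 gives $L\le2/\sqrt3$, which is false. By symmetry, assume that $x$ is behind $a'a$. Suppose, for a contradiction, that $y$ is not behind $ac'$.

Put $r=|a'a|\le2$, $s=|ac'|$, $\alpha=\angle a'ab$, $\beta=\angle bac'$, and $\varphi=\pi-\alpha-\beta$. By Lemma 3.1, $0<\varphi<\pi/3$. Choose coordinates $(\xi,\eta)$ with origin at the midpoint $X$ of $a'a$, with $a=(r/2,0)$, and with $f$ in the half-plane $\eta\ge0$. Since $|ab|<|a'b|$, the arc $[a,b]$ lies in the region $\xi>0$, $\eta\ge0$. The vertex $x$ has $\xi\le0$ and $\eta<0$. Hence $|Xy|\le|xy|\le1$.

We first claim that $\xi(c')>1$. The inequalities $|a'b|,|c'b|>2$ read
$$L^2+r^2-2Lr\cos\alpha>4,\qquad L^2+s^2-2Ls\cos\beta>4 .$$
Multiply them by $s$ and $r$, respectively, and add. As $\cos\alpha+\cos\beta\ge0$, we obtain $L^2>4-rs$. If $\xi(c')\le1$, then $r+2s\cos\varphi\le2$, and (G) gives
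$$4-rs<L^2\le|a'c'|^2=r^2+2rs\cos\varphi+s^2\le2r+s^2 .$$
This implies $r+s>2$, whereas $r+s<r+2s\cos\varphi\le2$. The claim follows.

Put $w=\xi(y)\le1$. By the claim, $y\ne c'$, so $y$ is behind $c'c''$. By convexity, all of $[y,b]$ has $0<\xi\le w$. Consequently, any two abscissae among $a$ and the points of $[y,b]$ differ by less than 1. From $|ac''|>2$ and $\sqrt2<L\le2$ we get
$$\eta(c'')>\sqrt3,\qquad 1<\eta(b)\le2 .$$

Put $\lambda=|c'c''|$. The segment $c'c''$ meets $Xy$, and hence the unit disk about $X$, while its endpoints lie outside that disk. The power of the point $c''$ with respect to the unit circle gives $\lambda^2\ge|Xc''|^2-1>2$.

Let $pq$ be the $y$-gate of $c'c''$, with $p\in[c',y]$ and $q\in[y,c'']$. Let $o$ be the point where it meets $Xy$. By (G), $|pq|\le\lambda$, and any endpoint of this gate other than $c',c''$ is at least $\lambda$ from both $a$ and $b$.

*Case 1. $q=c''$.* Then $p\ne c'$. Writing $o=(1-\mu)q+\mu p$, Fact 1.1 gives
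$$|ao|^2\ge4(1-\mu)+\mu^2\lambda^2>2 .$$
But $|Xo|\le1$ and $\xi(o)\ge0$ give $|ao|^2\le1+r^2/4\le2$.

*Case 2. $q\ne c''$.* From $|qa|,|qb|\ge\lambda>\sqrt2$ we get $\eta(q)>1$ and $|\eta(q)-\eta(b)|>1$. Since $\eta(b)\le2$, it follows that $\eta(q)>\eta(b)$. Put $\kappa=1-\sqrt{1-w^2}$. Then $\eta(o)\le\eta(y)\le1-\kappa$, so $\eta(q)-\eta(b)<\lambda-\kappa$. Hence
$$|qb|^2<w^2+(\lambda-\kappa)^2=\lambda^2-2\kappa(\lambda-1)\le\lambda^2 .$$

Both cases are impossible, so $y$ is behind $ac'$.

It remains to bound $L$. Let $\hat x=2x-a$ and $\hat y=2y-a$, so that $|\hat x\hat y|\le2$. The point $\hat x$ has $\xi\le-r/2$ and $\eta<0$. Therefore $|b\hat x|\ge|ba'|>2$, and symmetrically $|b\hat y|>2$. The triangle $a\hat x\hat y$ is obtuse at $a$, so it has diameter at most 2 and does not contain $b$. Thus $\hat x\hat y$ crosses $ab$, at a point $z$ say. With $m=|z\hat y|$, Fact 1.1 gives
$$|bz|^2>4-m(2-m)\ge(1+m/2)^2 .$$
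Hence
$$L=|az|+|zb|>1+\tfrac12(|az|+m)\ge1+\tfrac12|a\hat y|=1+|ay| .$$
The bound for $|ax|$ is symmetric. □

## 4. The Greedy Triangulation Is Within a Factor of Two at Every Rank

Let $H$ be a set of noncrossing short diagonals. It divides $P$ into polygons, which we call the *faces* of $H$. We write $n(Q)$ for the number of vertices of a polygon $Q$. Our aim is to assign the large cells to faces of $H$ that have enough vertices to account for them.

Let $f$ be a large cell. By Lemma 2.4, each diagonal in $H$ has at most one mark of $f$ on one side and at least three on the other. Direct each edge of the dual tree of $H$ toward the side with more marks. Choose a sink of this tree and call it the *center* of $f$. Each side of the center cuts off at most one mark of $f$. Therefore *every zone of $f$ contains a vertex of the center*.

Fix a face $h$ of $H$ that is the center of $m\ge1$ large cells. Consider the dual tree of the subdivision by greedy edges of length at most 2, and its smallest subtree containing these $m$ cells.

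This subtree is a path. Indeed, if $m\ge2$, each leaf is a large cell $f$ with a greedy side $ab$ facing the other cells. By Fact 1.2, the arc between $a$ and $b$ on the side of $f$ has turning greater than $2\pi/3$. These arcs have disjoint interiors, so there are at most two leaves. Number the cells $f_1,\dots,f_m$ along the path.

**Definition 4.1.** A side of $f_i$ is *open* if it separates $f_i$ from $f_{i-1}$ or $f_{i+1}$, and *closed* otherwise. The arcs cut off by the closed sides have disjoint interiors. Their marks divide the boundary of $P$ into
$$N=\sum_{i=1}^m n(f_i)-2(m-1)$$
arcs, called *gaps*. An *inner gap* of $f_i$ is a zone of $f_i$ whose vertex is incident to two closed sides. A gap is *empty* if it contains no vertex of $h$.

Inner gaps are never empty. The next lemma describes the gaps that are.

**Lemma 4.1.** *An empty gap lies between marks of two consecutive cells $f_i,f_{i+1}$, and the side of $h$ that cuts it off is a bridge between them.*

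**Proof.** The gap is not inner. So it runs clockwise from the mark of a side $a'a$ of one cell $f$ to the mark of a side $cc'$ of another cell $g$, in the notation of Section 3. The side $xy$ of $h$ that cuts it off cuts off no other mark of $f$ or of $g$. Thus $x\in Z_f(a')$ and $y\in Z_g(c')$. The arc $[x,y]$ contains $a$ in its interior, so $xy$ belongs to $H$ and is a bridge. Lemma 3.1 gives $a=c$.

A cell $f_i$ between $f$ and $g$ on the path would have both its open sides incident to $a$. Its angle there would exceed $\pi/3$, because these sides have length at most 2 and its diagonals are longer than 2. The angles of $f$ and $g$ at $a$ also exceed $\pi/3$, by Lemma 3.1. This contradicts the convexity of $P$. □

For $1\le i<m$, let $j_i\in\{0,1,2\}$ be the number of empty gaps between $f_i$ and $f_{i+1}$. We can afford one empty gap per index. If $j_i=2$, the two cells share a side by Lemma 3.2, and the following lemma finds compensation nearby.

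**Lemma 4.2.** *Let $j_i=2$, and let $ab$ be the common side of $f_i$ and $f_{i+1}$. Suppose that the arc $[a,b]$ on the side of $f_{i+1}$ has turning less than $\pi$. Then either some inner gap of $f_{i+1}$ contains at least two vertices of $h$, or $i+1<m$ and $j_{i+1}=0$.*

**Proof.** Suppose that neither alternative holds. If $i+1<m$, we may assume, after a reflection, that there is an empty gap running clockwise from $f_{i+1}$ to $f_{i+2}$.

Let $v_0=a,v_1,\dots,v_r$ be the consecutive clockwise vertices of $f_{i+1}$ up to its next open side. If $i+1=m$, then $v_r=b$. In either case the gap following the mark of $v_{r-1}v_r$ is empty.

Let $x_0,x_1,\dots$ be the consecutive clockwise vertices of $h$, where $x_0x_1$ is the bridge at $a$. Write $<$ for clockwise order starting from $x_0$. By Lemma 3.2,
$$x_0<v_0<x_1<v_1,\qquad |v_0x_1|<1 .$$
So the gap following the mark of $v_0v_1$ is not empty, and $r\ge2$. For $0<s<r$, the only vertex of $h$ in the zone of $v_s$ is $x_s$. The side $x_{r-1}x_r$ is a bridge, and $x_r>v_r$. Each side $x_{s-1}x_s$ with $1\le s\le r$ cuts off a vertex and is therefore a short diagonal, unless the contrary is forced by its endpoints being adjacent on $P$; below we use this only for sides that do cut off a vertex of $f_{i+1}$.

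Call a triple $p_1<p_2<p_3$ of vertices of $[a,b]$ *acute* if $\angle p_1p_2p_3<\pi/2$. We observe:

(∗) *There are no two acute triples $(p_1,p_2,p_3)$ and $(q_1,q_2,q_3)$ with $p_2\le q_1$ and $p_3\le q_2$.*

Otherwise both angles of the chain $p_1,p_2,q_2,q_3$ would be acute, and its turning would exceed $\pi$.

Let $s\ge1$ be the least index with $x_{s+1}\ge v_{s+1}$. Then
$$x_{s-1}<v_{s-1}<x_s<v_s<v_{s+1}\le x_{s+1}.$$
Both $x_{s-1}x_s$ and $x_sx_{s+1}$ cut off a vertex of $f_{i+1}$, so they are short. Since $|v_{s-1}v_{s+1}|>2$, at least one of the following holds.

(a) $|v_{s-1}x_s|>1$. Then $s\ge2$, and the triple $(x_{s-1},v_{s-1},x_s)$ is acute.

(b) $|x_sv_{s+1}|>1$. Then $x_{s+1}\ne v_{s+1}$, and the triple $(x_s,v_{s+1},x_{s+1})$ is acute.

In each case the angle is acute because the side opposite to it is not the longest side of the triangle. That $x_{s+1}$ lies in $[a,b]$ is checked in the two cases below.

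*Case 1. $i+1<m$.* Use the notation $c,c',d',d$ of Section 3 for $g=f_{i+2}$ relative to $f=f_{i+1}$. Then $c=v_r$, and $x_{s+1}\le x_r<d'$ because $x_r\in Z_g(c')$. The triple $(c,d',d)$ is acute, since $|cd|\le2<|cd'|$. Together with the triple in (a) or (b), it contradicts (∗).

*Case 2. $i+1=m$.* Lemma 3.2 at $b$ gives $v_{r-1}<x_{r-1}<v_r$ and $|x_{r-1}v_r|<1$. In particular, $s+1\le r-1$. Let $t\le r-2$ be the greatest index with $x_t\le v_t$. Then $t\ge s$. By the mirror image of the argument above, at least one of the following holds.

(c) $|x_{t+1}v_{t+2}|>1$, and the triple $(x_{t+1},v_{t+2},x_{t+2})$ is acute.

(d) $|v_tx_{t+1}|>1$, and the triple $(x_t,v_t,x_{t+1})$ is acute.

By (∗), statement (a) is incompatible with both (c) and (d), and (c) is incompatible with (b). So (a) and (c) fail, while (b) and (d) hold. One more application of (∗) gives $t=s$.

Now both diagonals of the quadrilateral $x_sv_sv_{s+1}x_{s+1}$ are longer than its side $x_sx_{s+1}$. By Fact 1.2, its angles at $x_s$ and $x_{s+1}$ sum to more than $2\pi/3$. By convexity, the chain $v_{s-1},x_s,x_{s+1},v_{s+2}$ turns at these two vertices by at least these angles. Its turning is therefore between $2\pi/3$ and $\pi$. The sum of two vectors that make such an angle is no longer than the longer of them. Since (a) and (c) fail,
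$$|v_{s-1}v_{s+2}|\le1+\max(|v_{s-1}x_s|,\,|x_{s+1}v_{s+2}|)\le2 .$$
So $v_{s-1}v_{s+2}$ is not a diagonal of $f_m$, and it must be the side $ab$. The displayed inequality then says $|ab|\le1+\max(|ax_1|,|bx_{r-1}|)$, contrary to Lemma 3.2. □

We can now count the vertices of $h$.

**Lemma 4.3.** $\displaystyle n(h)-3\ge\sum_{i=1}^m\bigl(n(f_i)-3\bigr)$.

**Proof.** Let $E$ be the number of inner gaps containing at least two vertices of $h$. By Lemma 4.1, $n(h)\ge N-\sum_i j_i+E$. The required inequality is $n(h)\ge N-(m-1)$. It is thus enough to show that
$$\#\{i:j_i=2\}\le\#\{i:j_i=0\}+E .$$

Let $j_i=2$. At least one of the two arcs determined by the common side of $f_i$ and $f_{i+1}$ has turning less than $\pi$. Call $i$ *forward* if the arc on the side of $f_{i+1}$ does, and *backward* otherwise. Lemma 4.2 assigns to a forward $i$ either an inner gap of $f_{i+1}$ counted by $E$, or the index $i+1$ with $j_{i+1}=0$. Symmetrically, it assigns to a backward $i$ either such a gap of $f_i$, or the index $i-1$ with $j_{i-1}=0$.

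The arcs on the side of $f_{i+1}$ shrink as $i$ grows. Hence every backward index is smaller than every forward index, and the assignment is injective. □

**Theorem 4.1.** *Let $P$ be a convex polygon with $n\ge4$ vertices, and let $\mathrm{GT}(P)$ be computed with any rule for ties. For every triangulation $T$ of $P$ and every $k$ with $1\le k\le n-3$,*
$$\mathrm{len}_k(\mathrm{GT}(P))\le2\,\mathrm{len}_k(T).$$

**Proof.** Scale $P$ so that $\mathrm{len}_k(T)=1$, and let $H$ consist of $k$ shortest diagonals of $T$. Let $k'$ be the number of greedy edges of length at most 2. If $l$ noncrossing diagonals divide $P$ into polygons $Q$, then $\sum_Q(n(Q)-3)=n-3-l$. Summing Lemma 4.3 over all centers gives
$$n-3-k'=\sum_{f\text{ large}}(n(f)-3)\le\sum_{h\text{ face of }H}(n(h)-3)=n-3-k .$$
Hence $k'\ge k$. □

**Corollary 4.1.** *For every convex polygon $P$, we have $|\mathrm{GT}(P)|\le2\,\mathrm M(P)$. More generally, for every monotone symmetric norm, the norm of the vector of lengths in $\mathrm{GT}(P)$ is at most twice its minimum over all triangulations of $P$. Both statements remain true if the edges of $P$ are counted as part of each triangulation.*

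**Proof.** Theorem 4.1 pairs each greedy edge with a different diagonal of $T$ that is at least half as long. Each edge of $P$ can be paired with itself. □

The last statement covers point sets in convex position. By [8], a triangulation with all these guarantees can be found in linear time from the polygon.

## 5. The Factor Two Cannot Be Lowered for All Ranks

Theorem 4.1 is tight even for polygons that are almost flat.

**Theorem 5.1.** *For every $C<2$ there are a convex polygon $P$, a triangulation $T$ of $P$, and an index $k$ such that $\mathrm{len}_k(\mathrm{GT}(P))>C\,\mathrm{len}_k(T)$, however ties are broken.*

**Proof.** Let $K\ge3$ be an integer and $W=K(K-1)$. The vertices of $P$ are the points $(t,\varepsilon t(W-t))$, where $0\le t\le W$ and $t$ is a multiple of $K-1$ or of $K$. Strictly between $0$ and $W$, the two kinds of multiples alternate, beginning and ending with a multiple of $K-1$. As $\varepsilon\to0$, the length of each diagonal tends to its horizontal extent.

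Exactly $K-2$ diagonals have horizontal extent $K-1$, namely those that cut off a single multiple of $K$. They do not cross one another, and every other diagonal has extent at least $K$. For small $\varepsilon$ the greedy heuristic inserts them first. The remaining polygon has the multiples of $K-1$ as its vertices. Therefore
$$\mathrm{len}_{K-1}(\mathrm{GT}(P))\ge2(K-1).$$

On the other hand, the $K-1$ diagonals joining consecutive multiples of $K$ do not cross, and their lengths tend to $K$. Extend them to a triangulation $T$. The ratio at rank $K-1$ then exceeds $C$ if $2-2/K>C$ and $\varepsilon$ is small enough. □

Theorem 5.1 does not show that 2 is optimal for the total length. For a lower bound there, take the pentagon with vertices $(t,\varepsilon t(4-t))$ for $t=0,\,1+\delta,\,2,\,3-\delta,\,4$, where $\delta>0$ is small. As $\varepsilon\to0$, the greedy lengths tend to $2-2\delta$ and $3-\delta$, while the two diagonals at $t=2$ have total length tending to 4. Hence
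$$\frac54\le\sup_P\frac{|\mathrm{GT}(P)|}{\mathrm M(P)}\le2,$$
where $P$ ranges over convex polygons. The exact value of this supremum remains open.
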